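# Learning a 1-layer conditional generative model at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A 1-layer ReLU conditional generative model answers an input $x\in\mathbb R^k$ with $y=\phi(W^*x+\eta)\in\mathbb R^d$, where $\eta\sim\mathcal N(0,\Sigma^*)$. It has $D=kd+d(d+1)/2$ parameters. Jalal, Kang, Uppal, Ramchandran and Price showed that $O(D\varepsilon^{-2}\log\frac{\kappa kd}{\varepsilon\delta})$ samples suffice to learn it to total variation error $\varepsilon$ with probability $1-\delta$, given a bound $\kappa$ on the condition number of $\Sigma^*$.

We show that the sample complexity is $\Theta((D+\log\frac1\delta)/\varepsilon^2)$ once $\varepsilon$ is below a fixed inverse polynomial in $d$. Nothing is assumed about the distribution of $x$, the weights, or the conditioning of $\Sigma^*$. For larger $\varepsilon$ our upper bound loses at most a factor $\log(2d)$. We also find the leading constant: as $n\to\infty$, the minimax error is $\sqrt{D/(2\pi n)}$, up to a factor $1-O(1/d)$. Both results come from a first-order expansion of the model's likelihood ratio that is uniform over the whole parameter space.

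## 1 Introduction

Someone who watches a generative model being used collects pairs $(x,y)$ of prompts and responses. They do not control the prompts, and they want a model whose responses to such prompts look like those of the original. We ask exactly how many pairs this takes for one stochastic layer,

$$y=\phi(W^*x+\eta),\qquad \eta\sim\mathcal N(0,\Sigma^*),\qquad x\sim\mathcal D_x. \tag{1}$$

Here $\phi(t)=\max(t,0)$ acts on each coordinate, $\eta$ is independent of $x$, and $W^*\in\mathbb R^{d\times k}$, $\Sigma^*\succ0$ and $\mathcal D_x$ are unknown. The error is the total variation (TV) distance between the true and learned conditional distributions, averaged over $x$.

Jalal et al. [13] proved that a constrained maximum likelihood estimator (MLE) succeeds for every $\mathcal D_x$. Their sample bound exceeds the parametric benchmark $D/\varepsilon^2$ by the factor $\log\frac{\kappa kd}{\varepsilon\delta}$. Classical asymptotics do not remove this factor, because they are not uniform. At any sample size there are instances with rarely active neurons, almost singular noise, or rare inputs of enormous norm.

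**Main Result: The Optimal Rate.** Our first theorem shows that the benchmark is nevertheless attained.

**Theorem 1.1** (Informal version of Theorem 4.1 and Proposition 4.4). *For $\varepsilon\le1/\mathrm{poly}(d)$, learning (1) to TV error $\varepsilon$ with probability $1-\delta$ takes*
$$\Theta\!\left(\frac{kd+d^2+\log(1/\delta)}{\varepsilon^2}\right)$$
*samples. For every $\varepsilon$, $O\big(((kd+d^2)\log(2d)+\log\frac1\delta)/\varepsilon^2\big)$ samples suffice.*

**The Leading Constant.** If the learner may return any conditional distribution, we can say more.

**Theorem 1.2** (Informal version of Theorem 4.5). *As $\varepsilon\to0$, the number of samples needed for worst-case expected TV error $\varepsilon$ is $(1-O(1/d)+o(1))\,D/(2\pi\varepsilon^2)$.*

### 1.1 Proof Approach

We first find a pilot parameter $\theta_0$ whose Hellinger error has the parametric order up to a logarithm. We then show that there is a feature map $s$, depending on the pilot, such that for every $\theta=(W,\Sigma)$ at Hellinger distance $h$ from the pilot,

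$$p_\theta\approx\big(1+\operatorname{clip}\langle s,\theta-\theta_0\rangle\big)\,p_{\theta_0},$$

with $L^1$ error much smaller than $h$. The remaining candidates can therefore be compared using halfspaces in $s$. These have VC dimension $D$, and the logarithm disappears.

**Smoothing the ReLU.** The expansion is the main difficulty. Nearby distributions can have distant parameters, and Gaussian orthant probabilities develop kinks as $\Sigma$ becomes singular. We randomly erase coordinates that are barely positive. This affects an event of small probability $p$, and on such an event two distributions differ by only $O(h\sqrt p+h^2)$. The resulting model is smooth.

**Controlling the visible parameters.** The Taylor remainder of the smooth model depends on the parameter change in those sets of coordinates that are active together. We bound this change by $h$. The tool is the commutator of the Stein operators of the two Gaussians, which equals the difference of their covariances. No condition number enters.

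## 2 Contributions

1. We determine the sample complexity of (1) up to an absolute constant for $\varepsilon\le1/\mathrm{poly}(d)$, for all $k$ and $\delta$. For fixed $d$, our upper bound has no extra logarithm at any accuracy.

2. We identify the asymptotic minimax constant up to a factor $1-O(1/d)$. The upper bound is uniform over all input distributions and parameters.

3. We prove a first-order expansion of rectified Gaussian distributions whose remainder depends on the parameters only through the Hellinger distance (Lemma 4.3).

## 3 Related Work

The closest result is Theorem 4.5 of [13], which is the best published bound for (1) that we know. It builds on Wu, Dimakis and Sanghavi [21], who treat constant $x$ and nonnegative bias. Wang et al. [20] analyze the conditional MLE for other models through bracketing numbers. For a Gaussian without rectification, the rate $\Theta(d^2/\varepsilon^2)$ is known [8].

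**Incomplete Gaussian Data.** Model (1) is the multivariate Tobit model, for which Amemiya [1] derived moment estimators. Stein identities were used to estimate truncated Gaussians in [10]. Efficient algorithms are known for several kinds of truncated, censored and coarsened Gaussian samples [5, 7, 14, 16]. Those works do not address (1) with an arbitrary input distribution.

**Density Estimation.** Our pilot uses bounded antisymmetric tests, following $\rho$-estimation [4]; see [6] for another route to Hellinger guarantees. Our second stage is a version of Yatracos's minimum distance estimator [22]. Baraud [3] shows that logarithms needed under Hellinger loss can vanish under TV loss. The estimator behind Theorem 4.5 follows Le Cam's one-step principle [18]. The new ingredient, which makes the last two methods work uniformly in (1), is Lemma 4.3.

## 4 Main Results

We regard $\theta=(W,\Sigma)$, with $\Sigma\succ0$, as a point of $\mathbb R^D$. Let $P_\theta$ be the joint law of $(x,y)$, and write $P_*=P_{\theta^*}$. Let $Q_{\mu,\Sigma}$ be the law of $\phi(z)$ for $z\sim\mathcal N(\mu,\Sigma)$.

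We write $Pf=\int f\,dP$, and $\|\cdot\|$ for the $L^1$ norm of a signed measure, so that $d_{TV}(P,P')=\frac12\|P-P'\|$. The Hellinger distance is defined by $h^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$, and satisfies $h^2\le\|P-P'\|\le2h$. Finally, $\operatorname{clip}(t)=\max(-1,\min(1,t))$, and $C,c$ denote positive absolute constants that may change between statements.

### 4.1 The Optimal Rate

For $\delta\in(0,1/8]$, put
$$D_\delta=D+\log(1/\delta),\qquad \ell=\log(dn/D_\delta).$$

**Theorem 4.1.** *Let $n\ge CD_\delta$. There is a randomized estimator $\widehat\theta=(\widehat W,\widehat\Sigma)$ such that, for every $\mathcal D_x$, $W^*$ and $\Sigma^*\succ0$, given $n$ i.i.d. samples from (1), with probability at least $1-\delta$,*

$$d_{TV}(P_{\widehat\theta},P_*)\le C\min\left\{\sqrt{\frac{D_\delta}{n}}+(2d\ell)^C\,\frac{D_\delta}{n},\ \ \sqrt{\frac{D\ell+\log(1/\delta)}{n}}\right\}. \tag{2}$$

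*In particular, there is an absolute constant $C'$ such that error $\varepsilon\in(0,1)$ is achieved with*

- *$O(D_\delta/\varepsilon^2)$ samples if $\varepsilon\le d^{-C'}$;*
- *$O((D\log(2d)+\log(1/\delta))/\varepsilon^2)$ samples in general.*

The proof, in Appendix C, combines two lemmas. The first supplies the pilot and is proved in Appendix A.

**Lemma 4.2.** *From $n\ge4D_\delta$ samples one can construct a set $\widehat\Theta$ such that, with probability at least $1-\delta$, it contains $\theta^*$ and every $\theta\in\widehat\Theta$ satisfies*
$$h^2(P_\theta,P_*)\le r^2:=C\,\frac{D\ell+\log(1/\delta)}{n}.$$

The second is the uniform expansion, proved in Appendix B.

**Lemma 4.3.** *Fix $\mu_0\in\mathbb R^d$, $\Sigma_0\succ0$ and $\gamma\in(0,1]$. There is a map $s:\mathbb R^d_{\ge0}\to\mathbb R^d\times\mathrm{Sym}_d$, jointly measurable in $\mu_0$ and its argument, with the following property. For any $\mu_1$ and $\Sigma_1\succ0$, set $Q_i=Q_{\mu_i,\Sigma_i}$, $v=(\mu_1-\mu_0,\Sigma_1-\Sigma_0)$ and $h=h(Q_0,Q_1)$. Then*

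$$\big\|Q_1-(1+\operatorname{clip}\langle s,v\rangle)\,Q_0\big\|\le\gamma h+(2d/\gamma)^Ch^2+e^{-1/\gamma}.$$

**Comparison to [13].** The bound in [13] is $O(D\varepsilon^{-2}\log\frac{\kappa kd}{\varepsilon\delta})$, and its estimator must know $\kappa$. At every accuracy, Theorem 4.1 removes $\kappa$, $k$ and $\varepsilon$ from the logarithm and makes the confidence term additive. For $\varepsilon\le d^{-C'}$ it removes the logarithm altogether. This threshold does not depend on $k$.

**Lower Bounds.** The first sample bound in Theorem 4.1 is optimal. This follows from standard Gaussian packings, as we check in Appendix E.

**Proposition 4.4.** *For $\varepsilon\le c$ and $\delta\le1/8$, any learner that achieves TV error $\varepsilon$ with probability $1-\delta$ on every instance of (1) needs $\Omega(D_\delta/\varepsilon^2)$ samples.*

**Extension to Multi-Layer Models.** As in [13], observed activations allow a stack of layers of the form (1) to be learned one layer at a time. Replace the true layers by their estimates, starting from the last. Each replacement costs at most that layer's TV error under its true input distribution. The total error is therefore at most the sum of the bounds (2), and the failure probabilities add.

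### 4.2 The Leading Constant

Let
$$\mathcal R_n=\inf_{\widehat P}\ \sup_{\mathcal D_x,\theta^*}\ \mathbb E\,d_{TV}(\widehat P,P_*).$$
The infimum is over possibly randomized estimators of the conditional distribution from $n$ samples, and $\widehat P$ is the resulting joint law with $x\sim\mathcal D_x$.

**Theorem 4.5.** *For all $k,d\ge1$,*
$$\Big(1-\frac Cd\Big)\sqrt{\frac D{2\pi}}\ \le\ \liminf_{n\to\infty}\sqrt n\,\mathcal R_n\ \le\ \limsup_{n\to\infty}\sqrt n\,\mathcal R_n\ \le\ \sqrt{\frac D{2\pi}}.$$

The supremum is taken before the limit, so the instance may degenerate arbitrarily with $n$. The lower bound uses instances in which the ReLU almost never clips. Thus, for large $d$, rectification, ill-conditioning and heavy-tailed inputs together cost essentially nothing at first order. The proof is in Appendices D and E.

## 5 Limitations

For $d^{-C'}<\varepsilon\le c$, a factor of at most $O(\log d)$ remains between our upper and lower bounds. We have not optimized the exponent $C'$, and the proof gives a large value. Our estimators are not the MLE, and we make no claim about their running time. The estimator in Theorem 4.5 need not have the form (1).

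## 6 Conclusions

At high accuracy, the cost of learning a 1-layer ReLU conditional generative model is set by its number of parameters, with no logarithmic overhead and an explicit leading constant. It remains open whether $O(D_\delta/\varepsilon^2)$ samples suffice at every accuracy.

# A Preliminaries and the Pilot Estimator

Densities of outputs are taken with respect to the $d$-fold product of Lebesgue measure plus a unit mass at $0$. To ensure measurability, our estimators search only over rational parameters. It suffices to analyze rational $\theta^*$. Since $\theta\mapsto P_\theta$ is continuous in TV, the final risk bounds then extend to all $\theta^*$.

We use three elementary facts. Let $h=h(P,P')$. First, for $0\le f\le1$,
$$\int f\,d|P'-P|\le2h\sqrt{Pf^2}+h^2. \tag{3}$$
This follows from $|p'-p|\le2\sqrt p\,|\sqrt{p'}-\sqrt p|+(\sqrt{p'}-\sqrt p)^2$ and Cauchy–Schwarz.

Second, if $P'\ll P$ and $g=\operatorname{clip}(p'/p-1)$, then
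$$Pg^2\le9h^2,\qquad\|P'-(1+g)P\|\le2h^2. \tag{4}$$
This follows from $|\operatorname{clip}(t^2-1)|\le3|t-1|$ and $(t^2-2)_+\le2(t-1)^2$ for $t\ge0$.

Third is Gaussian interpolation. If $\mathbb E_t$ denotes expectation under $\mathcal N(\mu+tu,\Sigma+t\Delta)$, and $F$ is smooth with bounded derivatives, then
$$\frac d{dt}\mathbb E_tF=\mathbb E_t\mathcal LF,\qquad\mathcal L=\sum_lu_l\partial_l+\frac12\sum_{l,l'}\Delta_{ll'}\partial_l\partial_{l'}. \tag{5}$$

*Proof of Lemma 4.2.* Put $\beta=D_\delta/n$ and $B=Cd^2/\beta$, with $C$ large.

**Rounding the densities.** Let $S$ be the support of $y$, let $z\sim\mathcal N(Wx,\Sigma)$, and put $\sigma_l=\sqrt{\Sigma_{ll}}$. The conditional density is
$$q_\theta(y\mid x)=\det(2\pi\Sigma_{SS})^{-1/2}\,e^{-G/2}\ \mathbb E\prod_{l\notin S}\mathbf 1\{\zeta_l\le0\}.$$
Here $G=(y-Wx)_S^T\Sigma_{SS}^{-1}(y-Wx)_S$, and $\zeta\sim\mathcal N(m,V)$ has the law of $(z_l/\sigma_l)_{l\notin S}$ given $z_S=y_S$. The entries of $V$ lie in $[-1,1]$. We modify this formula in three steps. For every $x$, each step costs at most $\beta$ in $L^1$.

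1. Replace $\mathbf 1\{t\le0\}$ by $\psi(t)=1/(1+de^{Bt})$. Summed over $S$, the cost is at most the expected $\ell_1$ distance between the tensors
$$\bigotimes_l\big(\mathbf 1\{z_l>0\},\mathbf 1\{z_l\le0\}\big)\quad\text{and}\quad\bigotimes_l\big(\mathbf 1\{z_l>0\},\psi(z_l/\sigma_l)\big).$$
Every factor has $\ell_1$ norm at most $1+1/d$, and $z_l/\sigma_l$ has density at most $1$. Telescoping bounds the cost by $ed\int|\psi(t)-\mathbf 1\{t\le0\}|\,dt\le ed(2+\log d)/B\le\beta$.

2. Set the density to zero if $G>B^2$, and truncate each $m_l$ to $[-B,B]$. The first change costs at most $\Pr[\chi_d^2>B^2]\le e^{-B}$ for each $S$. The second changes $\mathbb E\prod_l\psi(\zeta_l)$ by at most $d(2e^{-B^2/8}+de^{-B^2/2})\le e^{-B}$. The total is at most $2^{d+1}e^{-B}\le\beta$.

3. Divide the remaining range of $(G,m,V)$ into boxes of side $B^{-4}$. Replace $(G,m,V)$ by a fixed point of its box with $V\succeq0$. Since $|\psi'|\le B\psi$ and $|\psi''|\le B^2\psi$, identity (5) shows that the log-density changes by at most $2d^2/B^2\le\beta/10$.

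Call the result $\widetilde q_\theta$. Define $t_{\theta,\theta'}$ to be $(\widetilde q_{\theta'}-\widetilde q_\theta)/(\widetilde q_{\theta'}+\widetilde q_\theta)$, rounded toward zero to a multiple of $\beta$, with $0/0=0$. It is antisymmetric in $(\theta,\theta')$.

**Moments.** Let $t=(q_\theta-q_*)/(q_\theta+q_*)$ and $\Delta_\theta=\int(p_\theta-p_*)^2/(p_\theta+p_*)$. Then
$$\Delta_\theta\ge h^2(P_\theta,P_*),\qquad P_*t=-\Delta_\theta/2,\qquad P_*t^2\le\Delta_\theta.$$
For $\Psi(a,b)=(b-a)/(b+a)$, changing one argument at a time gives
$$a\,|\Psi(a,b)-\Psi(\tilde a,\tilde b)|\le2|a-\tilde a|+2|b-\tilde b|.$$
Hence $P_*|t_{\theta^*,\theta}-t|\le13\beta$, and
$$P_*t_{\theta^*,\theta}+\tfrac14P_*t_{\theta^*,\theta}^2\le-\tfrac14h^2(P_\theta,P_*)+20\beta. \tag{6}$$

**Counting.** We use Warren's bound in the form given in [11]: $m\ge p$ polynomials of degree at most $q$ in $p$ variables have at most $(8eqm/p)^p$ sign vectors in $\{-1,0,1\}^m$.

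Fix $2n$ points $(x,y)$, and treat $(W,\Sigma,\sigma)$ as $D+d$ variables. After clearing denominators, the truncations and the box at each point are determined by the signs of $B^{O(1)}$ polynomials of degree at most $d+2$. Given these, $t_{\theta^*,\theta}(x,y)$ is a monotone function of $\det\Sigma_{SS}$ with $O(1/\beta)$ values. It is therefore determined by $O(1/\beta)$ further signs. Applying the bound twice, the class $\mathcal F=\{t_{\theta^*,\theta}\}_\theta$ has at most $N$ restrictions to the $2n$ points, where
$$\log N=O\big(D\log(Bn/D)\big)=O\big(D\ell+\log(1/\delta)\big).$$
The last step uses $D\log(D_\delta/D)\le\log(1/\delta)$.

**Symmetrization.** We use offset symmetrization, as in [15]. Let $P_n$ be the empirical measure. For $a>0$,
$$\mathbb E\exp\Big(an\sup_{f\in\mathcal F}\big[(P_n-P_*)f-a(P_n+P_*)f^2\big]\Big)\le N.$$
To see this, replace $P_*$ by an independent sample using Jensen's inequality, and insert random signs. Then sum over the $N$ restrictions, using $\cosh(a(f-f'))\le e^{a^2(f^2+f'^2)}$.

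Apply this to $\mathcal F$ with $a=1/16$, and to $\{f^2:f\in\mathcal F\}$ with $a=1/2$. Put $L=\log(2N/\delta)$. With probability $1-\delta$, every $f\in\mathcal F$ satisfies $P_nf^2\le3P_*f^2+4L/n$, and hence
$$P_nf\le P_*f+\tfrac14P_*f^2+17L/n.$$
By (6), for a suitable constant in $r$,
$$P_nt_{\theta^*,\theta}\le-\tfrac14h^2(P_\theta,P_*)+r^2/8\qquad\text{for all }\theta.$$

Set $\widehat\Theta=\{\theta:\sup_{\theta'}P_nt_{\theta,\theta'}\le r^2/8\}$. On this event $\theta^*\in\widehat\Theta$. If $\theta\in\widehat\Theta$, antisymmetry gives $P_nt_{\theta^*,\theta}\ge-r^2/8$, so $h^2(P_\theta,P_*)\le r^2$. ∎

# B Proof of the Uniform Expansion

Positive diagonal scaling commutes with $\phi$ and acts linearly on $v$, so we assume that $\Sigma_0$ has unit diagonal. Write $v=(u,\Delta)$. For $t\in[0,1]$, let $\mathbb E_t$ be expectation over $z\sim\mathcal N(\mu_t,\Sigma_t)$, where $\mu_t=\mu_0+tu$ and $\Sigma_t=\Sigma_0+t\Delta$. Put
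$$A=C_0d/\gamma,\qquad\xi=h^2+e^{-A},$$
where $C_0$ is a large absolute constant. **In this appendix, $X\lesssim Y$ means $X\le A^cY$ for an absolute constant $c$ that does not depend on $C_0$.**

**The smoothed model.** Let $\chi(t)=1/(1+e^{A-A^4t})$. Then $\chi\le e^{-A}$ on $(-\infty,0]$, and $1-\chi\le e^{-A}$ on $[2A^{-3},\infty)$. Also,
$$|\chi^{(j)}|\lesssim\chi(1-\chi)\qquad(1\le j\le4). \tag{7}$$
Let $J=\{l:\mathbb E_0\chi(z_l)\ge A^{-3}\}$. For $T\subseteq J$, define
$$w_T(z)=\prod_{l\in T}\chi(z_l)\prod_{l\in J\setminus T}(1-\chi(z_l)).$$
These weights sum to one. Let $K$ be the Markov kernel that, given $z$, draws $T$ with probability $w_T(z)$ and sets the coordinates outside $T$ to zero.

Put $R_t=K\mathcal N(\mu_t,\Sigma_t)$. On vectors with support $T\subseteq J$, its density $r_t$ is the integral over $z_{T^c}$ of $w_T$ times the Gaussian density. This is positive and smooth in the Gaussian parameters. Let $\tilde s$ be the gradient of its logarithm with respect to $(\mu,\Sigma)$ at $(\mu_0,\Sigma_0)$, with the weights held fixed. None of $J$, $K$ and $\tilde s$ depends on $v$.

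**Lemma B.1.** *Let $f=\operatorname{clip}\langle\tilde s,v\rangle$ and $g=\operatorname{clip}(r_1/r_0-1)$. Then $R_0|g-f|\lesssim\xi$.*

We first deduce the expansion from this lemma.

*Proof of Lemma 4.3.* Run $K$ on $z$ and on $\phi(z)$ with the same random choices. The outputs agree unless a negative coordinate of $z$ is retained. Thus $\|KQ_i-R_i\|\le2de^{-A}$ for $i=0,1$. By data processing,
$$h':=h(R_0,R_1)\le h+2\sqrt{2de^{-A}}.$$

Let $\omega(y)$ be the probability that $K$ changes $y$. For each $l$,
$$\mathbb E_0\big[\mathbf 1\{z_l>0\}(1-\chi(z_l))\big]\le2A^{-3}.$$
For $l\notin J$, this implies $\Pr_0[z_l>0]\le3A^{-3}$. Therefore $Q_0\omega\le3dA^{-3}\le A^{-2}$.

Every signed measure $\nu$ satisfies $\|\nu-K\nu\|\le2\int\omega\,d|\nu|$. Together with (3), this gives
$$\|Q_0-R_0\|\le3A^{-2},\qquad\|(Q_1-Q_0)-(R_1-R_0)\|\le\frac{4h}A+2h^2+4de^{-A}. \tag{8}$$
By (4), $\|R_1-R_0-gR_0\|\le2h'^2$ and $R_0g^2\le9h'^2$.

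It remains to change the base measure to $Q_0$, whose density we denote by $q_0$. Let $E=\{r_0>0,\ q_0\le2r_0\}$. Define $s=\tilde s$ on $E$ and $s=0$ elsewhere, and put $\pi=\mathbf 1_Eq_0/r_0\in[0,2]$. Off $E$ we have $r_0\le|q_0-r_0|$, so
$$R_0(1-\pi)^2\le R_0|1-\pi|\le\|Q_0-R_0\|\le3A^{-2}.$$
Consequently,
$$\|gR_0-\operatorname{clip}\langle s,v\rangle\,Q_0\|=R_0|g-f\pi|\le\frac{6h'}A+2R_0|g-f|.$$
Adding these errors and using Lemma B.1 gives the bound $10h/A+A^c(h^2+e^{-A/2})$. For large $C_0$, this is at most the bound claimed. Joint measurability is clear from the construction. ∎

## B.1 Proof of Lemma B.1

Since $|g-f|\le2$, we may assume $\xi\le A^{-c_1}$ for an absolute constant $c_1\ge10$, to be chosen in Claim B.4. From now on we ignore coordinates outside $J$. We identify $\mathbb R^T$ with the vectors supported in $T$.

**A common norm.** Put
$$M=\Sigma_0+\Sigma_1+uu^T,\qquad|a|_M^2=a^TMa,\qquad N(z)=1+|M^{-1/2}(z-\mu_0)|.$$
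We first check that
$$M_{ll}\lesssim1\qquad(l\in J). \tag{9}$$
For $l\in J$ we have $\Pr_0[z_l>0]\ge A^{-3}/2$, so $\mu_{0,l}\ge-A$. The open unit interval with left endpoint $\max(\mu_{0,l},0)$ carries at least a third of this probability. The event that $z_l$ lies in this interval is determined by $\phi(z)$. Its probability at $t=1$ is therefore at least $A^{-3}/6-h\ge A^{-3}/12$. The $\mathcal N(\mu,\sigma^2)$ density at $z$ is at most $\min(1/\sigma,1/|z-\mu|)$. Hence $(\Sigma_1)_{ll}\lesssim1$ and $|u_l|\lesssim1$, proving (9).

If $|a|_M\le1$, it follows that $|(\Sigma_ta)_l|\lesssim1$ and $|a\cdot(z-\mu_t)|\le N(z)$. Under $\mathbb E_t$, the variable $N$ is at most $2$ plus the norm of a standard Gaussian in dimension at most $d$. Thus
$$\mathbb E_t\big[N^4\mathbf 1\{N>A\}\big]\le e^{-A}. \tag{10}$$

Measure the parameter change on $T$ by
$$\alpha_T=\max_a a\cdot u,\qquad\beta_T=\max_{a,b}a^T\Delta b,\qquad\rho_T=\max(\alpha_T,\beta_T),$$
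where $a,b$ range over the $M$-unit ball of $\mathbb R^T$. These numbers lie in $[0,1]$ and increase with $T$. The quantity we need to control is
$$\Gamma(t)=\sum_T\rho_T^2\,\mathbb E_tw_T.$$

**Stein operators.** Define
$$\mathcal S_t^aF=a\cdot(z-\mu_t)F-(\Sigma_ta)\cdot\nabla F.$$
Gaussian integration by parts gives $\mathbb E_t\mathcal S_t^aF=0$ for smooth $F$ whose derivatives have polynomial growth. Direct calculation gives
$$\mathcal S_0^b\mathcal S_1^aF-\mathcal S_1^a\mathcal S_0^bF=(a^T\Delta b)F,\qquad\mathcal S_0^aF-\mathcal S_1^aF=(a\cdot u)F+(\Delta a)\cdot\nabla F. \tag{11}$$

For a list $L$ of coordinates, let $\partial_L$ be the corresponding derivative, and let $T\cup L$ be $T$ together with the entries of $L$. Let $\mathcal P$ be a product of $m$ Stein operators whose vectors have $M$-norm at most $3$, where $m+|L|\le4$.

Expanding $\mathcal P\partial_Lw_T$ produces $\lesssim1$ terms. Each is the product of a constant of size $\lesssim1$, at most $m$ of the linear forms $a\cdot(z-\mu_t)$, and a derivative of $\partial_Lw_T$. By (7), a differentiated factor of $w_T$ can be bounded by either $\chi$ or $1-\chi$. Therefore
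$$|\mathcal P\partial_Lw_T|\lesssim N^mw_{T\cup L}. \tag{12}$$

The first claim says that suitable Stein statistics are almost functions of the ReLU output.

**Claim B.2.** *Let $c_T\in[0,1]$. Let $\mathcal P_T$ be a product of at most two Stein operators whose vectors lie in the $M$-unit ball of $\mathbb R^T$. Put $F=\sum_Tc_T\mathcal P_Tw_T$ and $G=\sum_Tc_T^2w_T$. Then*
$$|\mathbb E_1F-\mathbb E_0F|\lesssim\sqrt{\xi\,\mathbb E_0G}+\xi,\qquad\mathbb E_1G\lesssim\mathbb E_0G+\xi.$$

*Proof.* Let $y=\phi(z)$. For $|L|\le2$,
$$\sum_T|\partial_Lw_T(z)-\partial_Lw_T(y)|\lesssim e^{-A}. \tag{13}$$
Indeed, $(\partial_Lw_T)_T$ is a tensor product of vectors in $\mathbb R^2$. All but at most two factors are probability vectors, and the others have norm $\lesssim1$. Each factor changes by $\lesssim e^{-A}$ when $z$ is replaced by $y$, so telescoping proves (13). In particular, $|G(z)-G(y)|\lesssim e^{-A}$. Applying (3) to $G(y)$ proves the second assertion.

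Let $\Omega$ be the set of $y$ such that $|a\cdot(y-\mu_0)|\le A$ for all $a$ in the $M$-unit ball of $\mathbb R^{\operatorname{supp}y}$. Define
$$\bar F(y)=\mathbf 1_\Omega(y)\sum_{T\subseteq\operatorname{supp}y}c_T(\mathcal P_Tw_T)(y).$$
On $\Omega$, the linear forms in this sum are at most $A+1$ in absolute value. So
$$|\bar F(y)|\lesssim\sum_Tc_Tw_T(y)\le\sqrt{G(y)}.$$

Suppose $N(z)\le A$. Then $y\in\Omega$. The sets $T\not\subseteq\operatorname{supp}y$ have total weight at most $de^{-A}$ under $w(z)$. For every other $T$, the linear forms agree at $z$ and $y$. By (12) and (13), $|F(z)-\bar F(y)|\lesssim e^{-A}$.

On $\{N>A\}$, use $|F|+|\bar F|\lesssim N^2$ and (10). Altogether,
$$|\mathbb E_1F-\mathbb E_0F|\lesssim\int\sqrt G\,d|Q_1-Q_0|+e^{-A}.$$
Now apply (3), using $Q_0G\lesssim\mathbb E_0G+e^{-A}$. ∎

**Claim B.3.** $\Gamma(0)+\Gamma(1)\lesssim\xi$.

*Proof.* Choose $a_T,b_T$ attaining $\beta_T$, and put
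$$G=\sum_T\beta_T^2w_T,\qquad F_0=\sum_T\beta_T\mathcal S_0^{b_T}\mathcal S_1^{a_T}w_T,\qquad F_1=\sum_T\beta_T\mathcal S_1^{a_T}\mathcal S_0^{b_T}w_T.$$
By (11), $G=F_0-F_1$. Also $\mathbb E_0F_0=\mathbb E_1F_1=0$. Claim B.2 therefore gives
$$\mathbb E_0G=\mathbb E_1F_1-\mathbb E_0F_1\lesssim\sqrt{\xi\,\mathbb E_0G}+\xi,$$
so $\mathbb E_0G\lesssim\xi$.

Next choose $a_T$ attaining $\alpha_T$. Put $G'=\sum_T\alpha_T^2w_T$ and $F_i'=\sum_T\alpha_T\mathcal S_i^{a_T}w_T$. By (11),
$$G'=F_0'-F_1'-\sum_{T,l}\alpha_T(\Delta a_T)_l\,\partial_lw_T.$$
By (9), $|(\Delta a_T)_l|\lesssim\beta_{T\cup\{l\}}$. By (7), $|\partial_lw_T|\lesssim\sqrt{w_Tw_{T\cup\{l\}}}$. Cauchy–Schwarz shows that the last sum has absolute value $\lesssim\sqrt{G'G}$. Since $\mathbb E_iF_i'=0$, Claim B.2 yields
$$\mathbb E_0G'\lesssim\sqrt{\xi\,\mathbb E_0G'}+\xi+\sqrt{\mathbb E_0G'\,\mathbb E_0G}.$$
Hence $\mathbb E_0G'\lesssim\xi$, and so $\Gamma(0)\lesssim\xi$. The second assertion of Claim B.2, with $c_T=\rho_T$, bounds $\Gamma(1)$. ∎

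A set of coordinates could in principle be rare at both endpoints and common in between. The next claim shows that this causes no harm.

**Claim B.4.** $\Gamma(t)\lesssim\xi$ *for all $t\in[0,1]$.*

*Proof.* For $l\ne l'$, let $H_{ll'}(t)=\mathbb E_t[\chi(z_l)\chi(z_{l'})]$. In Claim B.3, keep only the sets containing $l$, or only those containing both $l$ and $l'$. By monotonicity of $\rho_T$, the definition of $J$, and (9),
$$|u_l|+|\Delta_{ll}|\lesssim\sqrt\xi,\qquad\Delta_{ll'}^2H_{ll'}(i)\lesssim\xi\quad(i=0,1). \tag{14}$$

Write the operator in (5) as $\mathcal L=\mathcal L'+\sum_{l<l'}\Delta_{ll'}\partial_l\partial_{l'}$. The exponents obtained so far do not depend on $c_1$. By (7) and (14), we can choose $c_1$ so that $|\mathcal L'F|\le F$ whenever $F=w_T$ or $F=\chi(z_l)\chi(z_{l'})$.

Since $\chi'\ge0$, identity (5) gives $H_{ll'}'\le H_{ll'}$ if $\Delta_{ll'}\le0$, and $H_{ll'}'\ge-H_{ll'}$ otherwise. In both cases $H_{ll'}(t)\le e\max(H_{ll'}(0),H_{ll'}(1))$. Thus $\Delta_{ll'}^2H_{ll'}(t)\lesssim\xi$ for every $t$.

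By (7), $|\partial_l\partial_{l'}w_T|\lesssim w_T$ and $\sum_T|\partial_l\partial_{l'}w_T|\lesssim\chi(z_l)\chi(z_{l'})$. Using $\rho_T\le1$ and Cauchy–Schwarz,
$$|\Delta_{ll'}|\sum_T\rho_T^2\,\mathbb E_t|\partial_l\partial_{l'}w_T|\lesssim|\Delta_{ll'}|\sqrt{\Gamma(t)H_{ll'}(t)}\lesssim\sqrt{\xi\,\Gamma(t)}.$$
Therefore $\Gamma'\le\Gamma+A^c\sqrt{\xi\Gamma}\le2\Gamma+A^{2c}\xi$. Grönwall's inequality completes the proof. ∎

Call $T$ *good* if $\rho_T\le1/10$.

**Claim B.5.** $\displaystyle\sum_{T\text{ good}}\int_{\mathbb R^T}|r_1-r_0-\langle\tilde s,v\rangle r_0|\lesssim\xi$.

*Proof.* Fix a good $T$. The identities $M=2\Sigma_0+\Delta+uu^T=2\Sigma_1-\Delta+uu^T$ imply that $(\Sigma_t)_{TT}\succeq M_{TT}/3$ for all $t$.

Let $(a_i)$ be an $M$-orthonormal basis of $\mathbb R^T$. Let $\mathsf D_i$ be differentiation in the direction $M_{TT}a_i\in\mathbb R^T$. For a smooth function $\varphi$ of $z_T$, we have $\nabla\varphi=\sum_ia_i\mathsf D_i\varphi$. Hence, for any smooth $w$,

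$$\begin{aligned}\mathcal L(\varphi w)={}&\sum_i(a_i\cdot u)(\mathsf D_i\varphi)w+\frac12\sum_{i,j}(a_i^T\Delta a_j)(\mathsf D_i\mathsf D_j\varphi)w\\&+\sum_{i,l}(\Delta a_i)_l(\mathsf D_i\varphi)\partial_lw+\varphi\,\mathcal Lw.\end{aligned}$$

By (9), a term containing $\partial_Lw$ has a coefficient of size $\lesssim\rho_{T\cup L}$. Apply the formula twice. It expresses $\mathcal L^2(\varphi w_T)$ as a sum of $\lesssim1$ terms
$$c\,(\mathsf D_I\varphi)\,\partial_Lw_T,\qquad|I|+|L|\le4,\qquad|c|\lesssim\rho_{T\cup L}^2.$$

We now move the derivatives off $\varphi$. Take $\varphi$ smooth and compactly supported with $|\varphi|\le1$, and put $b_i=((\Sigma_t)_{TT})^{-1}M_{TT}a_i\in\mathbb R^T$. Then
$$|b_i|_M^2\le3b_i^T\Sigma_tb_i=3b_i^TMa_i\le3|b_i|_M,$$
so $|b_i|_M\le3$. The identity $\mathbb E_t\mathcal S_t^{b_i}(\varphi F)=0$ reads
$$\mathbb E_t[(\mathsf D_i\varphi)F]=\mathbb E_t[\varphi\,\mathcal S_t^{b_i}F].$$
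Using this at most four times, followed by (12), gives
$$\left|\frac{d^2}{dt^2}\mathbb E_t[\varphi w_T]\right|\lesssim\sum_{U\supseteq T,\ |U\setminus T|\le4}\rho_U^2\,\mathbb E_t[N^4w_U].$$

Now $\mathbb E_t[\varphi w_T]=\int_{\mathbb R^T}\varphi r_t$, and its derivative at zero is $\int_{\mathbb R^T}\varphi\langle\tilde s,v\rangle r_0$. Apply Taylor's formula with integral remainder, take the supremum over $\varphi$, and sum over good $T$. Each $U$ occurs for at most $(d+1)^4$ sets $T$. By (10) and Claim B.4, the total is
$$\lesssim\int_0^1\sum_U\rho_U^2\,\mathbb E_t[N^4w_U]\,dt\le\int_0^1\big(A^4\Gamma(t)+e^{-A}\big)\,dt\lesssim\xi.\qquad∎$$

Since clipping is 1-Lipschitz, Claim B.5 bounds the contribution of good supports to $R_0|g-f|$. The remaining supports have $R_0$-probability at most $100\,\Gamma(0)\lesssim\xi$, and $|g-f|\le2$. This proves Lemma B.1. ∎

# C Proof of Theorem 4.1

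After adjusting constants, we may assume that there are two independent batches of $n$ samples, and allow failure probability $\delta$ in each.

**Expanding around the pilot.** Use the first batch to construct $\widehat\Theta$, and condition on the event of Lemma 4.2. Choose $\theta_0=(W_0,\Sigma_0)\in\widehat\Theta$ and write $P_0=P_{\theta_0}$. If $\widehat\Theta$ is empty, the estimator returns an arbitrary parameter.

For each $x$, apply Lemma 4.3 at $(W_0x,\Sigma_0)$. The pair $((W-W_0)x,\Sigma-\Sigma_0)$ is linear in $\theta-\theta_0$. We therefore obtain a known map $s(x,y)\in\mathbb R^D$ such that $f_\theta=\operatorname{clip}\langle s,\theta-\theta_0\rangle$ satisfies
$$\|P_\theta-(1+f_\theta)P_0\|\le\gamma h(P_\theta,P_0)+(2d/\gamma)^Ch^2(P_\theta,P_0)+e^{-1/\gamma} \tag{15}$$
for all $\theta$. Here we have integrated over $x$ and used Jensen's inequality.

Take $\gamma=1/\ell$. On $\widehat\Theta$ we have $h(P_\theta,P_0)\le2r$, with $r^2\le C\ell D_\delta/n$. So the right side of (15) is at most
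$$\zeta:=C\sqrt{D_\delta/n}+(2d\ell)^CD_\delta/n.$$

**Testing with halfspaces.** For each $(x_i,y_i)$ in the second batch, draw $y_i'$ from the pilot model at $x_i$. Let $\mathcal H$ be the class of sets $\{(x,y):\langle s(x,y),v\rangle>0\}$, $v\in\mathbb R^D$. Define
$$Z(\theta,H)=\frac1n\sum_{i=1}^n\Big[\mathbf 1_H(x_i,y_i)-\big(1+f_\theta(x_i,y_i')\big)\mathbf 1_H(x_i,y_i')\Big].$$
Its expectation is $(P_*-(1+f_\theta)P_0)(H)$.

The classes $\{\mathbf 1_H\}$ and $\{f_\theta\}$ are bounded monotone transforms of a space of functions of dimension at most $D$. They are therefore VC-subgraph classes of dimension $O(D)$. Their $L^2$ covering numbers at radius $t<1$ are at most $(C/t)^{CD}$ under every probability measure [19, Section 2.6]. The same bound follows for the summands of $Z$. Dudley's entropy bound and the bounded differences inequality give, with probability $1-\delta$,
$$\sup_{\theta,H}|Z(\theta,H)-\mathbb EZ(\theta,H)|\le e_n:=C\sqrt{D_\delta/n}.$$

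Choose $\widehat\theta\in\widehat\Theta$ minimizing $\sup_H|Z(\theta,H)|$ to within $e_n$. The value at $\theta^*$ is at most $\zeta+e_n$. Hence $|\mathbb EZ(\theta,H)|\le\zeta+3e_n$ at $\theta=\widehat\theta$ for every $H$, and
$$\sup_H\big|P_0[(f_{\widehat\theta}-f_{\theta^*})\mathbf 1_H]\big|\le2\zeta+3e_n.$$

Clipping is monotone, so the two halfspaces with $v=\pm(\widehat\theta-\theta^*)$ capture the positive and negative parts of $f_{\widehat\theta}-f_{\theta^*}$. Therefore
$$\|P_{\widehat\theta}-P_*\|\le2\zeta+P_0|f_{\widehat\theta}-f_{\theta^*}|\le6\zeta+6e_n.$$
This is the first bound in (2). The second holds because $\widehat\theta\in\widehat\Theta$.

**Sample sizes.** Take $n=KD_\delta/\varepsilon^2$. Then $\ell^C=O((dK/\varepsilon^2)^{1/4})$, and the first bound in (2) is
$$O\big(\varepsilon K^{-1/2}+d^{C+1}\varepsilon^{3/2}K^{-3/4}\big).$$
This is at most $\varepsilon$ when $K$ is a large constant and $\varepsilon\le d^{-C'}$, with $C'=2C+2$.

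If $\varepsilon>d^{-C'}$, take $n=K(D\log(2d)+\log(1/\delta))/\varepsilon^2$. Then $\ell\le\log K+O(\log(2d))$, and the second bound in (2) is at most $\varepsilon$ for large $K$. ∎

# D Proof of the Upper Bound in Theorem 4.5

Fix $k$ and $d$. In this appendix, implied constants may depend on $k$ and $d$, but not on $\mathcal D_x$ or $\theta^*$. The notation $\widetilde O$ also hides powers of $\log n$.

**The pilot.** Apply Lemma 4.2 to $\lceil n/\log n\rceil$ samples, with $\delta=1/n$. Failure contributes at most $1/n$ to the risk, so we condition on success. We obtain $P_0=P_{\theta_0}$ with $h:=h(P_0,P_*)=\widetilde O(n^{-1/2})$.

Let $C\ge1$ be the exponent in (15). Put
$$\tau=\frac1{2C+2}\le\frac14,\qquad\gamma=n^{-\tau},\qquad m=\lfloor n^{\tau/10}\rfloor,\qquad\lambda=m^{-6}.$$
Write $\varrho=p_*/p_0-1$ and $f_*=f_{\theta^*}$. By (15),
$$P_0|\varrho-f_*|\le\zeta=\widetilde O(n^{-1/2-\tau}),\qquad P_0|f_*|=\widetilde O(n^{-1/2}).$$
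Each fresh input gives one sample from $P_0$, by simulating its output.

**Bounded features.** We use a barycentric spanner [2]. Draw $m$ points from $P_0$. Among their feature vectors $s$, choose a basis $s_1,\dots,s_{D'}$ of their span with maximal volume, breaking ties by a fixed order on sets of vectors.

Let $\Omega$ be the set of $(x,y)$ for which $s(x,y)=\sum_ic_is_i$ with all $|c_i|\le1$. Let $c(x,y)$ be this coefficient vector on $\Omega$, and zero elsewhere.

Among $m+1$ points, there are at most $D$ whose removal changes the chosen basis. By Cramer's rule, every point has coefficients in $[-1,1]$ in that basis. Exchangeability therefore gives
$$\mathbb E\,P_0(\Omega^c)\le D/(m+1). \tag{16}$$

Let $\mathcal E$ be the event that $|f_*|\le m^2n^{-1/2}$ at all $m$ points. By Markov's inequality, $\Pr[\mathcal E^c]=\widetilde O(1/m)$. Put $\beta_i=\langle s_i,\theta^*-\theta_0\rangle$. For large $n$, on $\mathcal E$ we have $|\beta_i|\le m^2n^{-1/2}$, and $f_*=c\cdot\beta$ on $\Omega$.

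**The estimator.** Let $H=P_0[cc^T]$, and let $\widehat H$ be its empirical version from $\lceil n/\log n\rceil$ further samples of $P_0$. Put
$$\bar c(x,y)=c(x,y)-\mathbb E_{P_0}[c\mid x].$$
This function is known to the learner, and $P_0[\bar c\bar c^T]\preceq H$.

Let $\widehat b$ be the mean of $\bar c$ over the remaining $n'=(1-o(1))n$ real samples. Its expectation is $b=P_*\bar c=P_0[\varrho c]$. Put $\widehat\beta=(\widehat H+\lambda I)^{-1}\widehat b$. If $|\widehat\beta|_1\le1/2$, return
$$\big(1+\bar c(x,y)\cdot\widehat\beta\big)\,p_0(y\mid x),$$
which is a conditional probability density. Otherwise return the pilot.

Let $\Lambda=(H+\lambda I)^{-1}$. We have $\mathbb E|\widehat b|^2=\widetilde O(1/n)$ and $\mathbb E\|\widehat H-H\|_F^2=\widetilde O(1/n)$. Thus the pilot is returned with probability $\widetilde O(\lambda^{-2}/n)$. Also $\mathbb E|\widehat\beta-\Lambda\widehat b|=\widetilde O(\lambda^{-2}/n)$. Both are $o(n^{-1/2})$, so the risk is at most
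$$\tfrac12\,\mathbb E\,P_0|\varrho-\bar c\cdot\Lambda b|+\tfrac12\,\mathbb E\,P_0|\bar c\cdot\Lambda(\widehat b-b)|+o(n^{-1/2}). \tag{17}$$

**The bias.** Since $\mathbb E_{P_0}[\varrho\mid x]=0$, we have $P_0|\varrho-\bar c\cdot\Lambda b|\le2P_0|\varrho-c\cdot\Lambda b|$. For every vector $a$,
$$\|c\cdot\Lambda a\|_{L^2(P_0)}\le|a|/\sqrt\lambda.$$

On $\mathcal E$ we have $b=H\beta+O(\zeta)$, so $\Lambda b-\beta=\Lambda(-\lambda\beta+O(\zeta))$. Using (3) on $\Omega^c$,
$$P_0|\varrho-c\cdot\Lambda b|\le\zeta+2h\sqrt{P_0(\Omega^c)}+h^2+\sqrt\lambda\,|\beta|+O(\zeta/\sqrt\lambda).$$
By (16) and the choice of $m$ and $\lambda$, this contributes $o(n^{-1/2})$ in expectation.

Off $\mathcal E$, split $\varrho$ into $\operatorname{clip}\varrho$ and a remainder, and use (4). The map $g\mapsto c\cdot\Lambda P_0[gc]$ is a contraction of $L^2(P_0)$. Hence
$$P_0|\varrho-c\cdot\Lambda b|\le2h+3h+O(h^2/\sqrt\lambda)=\widetilde O(n^{-1/2}).$$
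Multiplying by $\Pr[\mathcal E^c]$ again gives $o(n^{-1/2})$.

**The noise.** The $L^1$ central limit theorem [12] states that a standardized sum of $n'$ i.i.d. centered variables $X$ with variance $\sigma^2>0$ is within Wasserstein-1 distance $\mathbb E|X|^3/(\sigma^3\sqrt{n'})$ of $\mathcal N(0,1)$.

Condition on the features and fix $(x,y)$. Then $\bar c(x,y)\cdot\Lambda(\widehat b-b)$ is a mean of $n'$ i.i.d. centered variables bounded by $O(1/\lambda)$. If $\sigma^2(x,y)$ is their variance, its expected absolute value is at most
$$\sqrt{\frac2{\pi n'}}\ \sigma(x,y)+O\Big(\frac1{\lambda n}\Big).$$
For large $n$,
$$\operatorname{Cov}_{P_*}(\bar c)\preceq H+O(h)I\preceq H+\lambda I.$$
So $\sigma^2\le\bar c^T\Lambda\bar c$, and $P_0\sigma^2\le\operatorname{tr}(\Lambda H)\le D$. By Jensen's inequality, the second term of (17) is at most $(1+o(1))\sqrt{D/(2\pi n)}$. ∎

# E Proofs of the Lower Bounds

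Let $x$ be uniform on the standard basis of $\mathbb R^k$. Write $W=a\mathbf 1\mathbf 1^T+V$, where $a$ is large. For $(V,\Sigma)$ in a bounded set, the probability that the ReLU changes any coordinate tends to zero as $a\to\infty$.

*Proof of Proposition 4.4.* On a finite family of $(V,\Sigma)$, TV distances converge to those of the unrectified model as $a\to\infty$. By data processing, KL divergences are no larger than in that model. It therefore suffices to construct Gaussian packings. Let $K$ be a large constant, and assume $K\varepsilon\le1/4$.

First take $\Sigma=I$, and let $V$ have entries $\pm K\varepsilon/\sqrt d$. The Varshamov–Gilbert bound gives $2^{\Omega(kd)}$ such matrices, and at least two, that differ pairwise in a constant fraction of entries. Columns that differ in a fraction $p$ of entries give TV distance $\Omega(K\varepsilon\sqrt p)$, which is $\Omega(K\varepsilon p)$. So pairwise TV distances are $\Omega(K\varepsilon)$, while KL divergences are $O(K^2\varepsilon^2)$.

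Next take $V=0$ and $\Sigma=I+E$, where $E$ is symmetric with entries $\pm K\varepsilon/d$. There are $2^{\Omega(d^2)}$ such matrices at pairwise Frobenius distance $\Omega(K\varepsilon)$. Their KL divergences are $O(K^2\varepsilon^2)$. Their TV distances are $\Omega(K\varepsilon)$, by the bound of [9]:
$$d_{TV}\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu,\Sigma')\big)\ge\tfrac1{100}\min\big\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\big\}.$$

For large $K$, all these TV distances exceed $2\varepsilon$. Fano's inequality gives $n=\Omega(D/\varepsilon^2)$ once $D$ exceeds an absolute constant. Finally, any test between two members of the first family has maximal error at least $\frac14e^{-n\,\mathrm{KL}}$ [17, Chapter 2]. This gives $n=\Omega(\log(1/\delta)/\varepsilon^2)$, which also covers bounded $D$. ∎

*Proof of the lower bound in Theorem 4.5.* We use the local asymptotic minimax theorem [19, Theorem 3.11.5] in the following form. Suppose a model is differentiable in quadratic mean at a point, with nonsingular information $\mathcal I$. Suppose a parameter $\psi$, valued in a separable Banach space, has derivative $\dot\psi$ there. Then all estimators satisfy
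$$\liminf_n\ \sup_\theta\sqrt n\,\mathbb E_\theta\|\widehat\psi-\psi(\theta)\|\ge\mathbb E\|\dot\psi Z\|,\qquad Z\sim\mathcal N(0,\mathcal I^{-1}).$$

Work at $V=0$ and $\Sigma=I$. Let $s$ and $\mathcal I$ be the score and information of the unrectified Gaussian model. Differentiability in quadratic mean is preserved by measurable maps [18, Section 25.5], and the rectified score is $s_a=\mathbb E[s\mid x,y]$. As $a\to\infty$, we have $s_a\to s$ in $L^2$. So the rectified information $\mathcal I_a$ tends to the nonsingular matrix $\mathcal I$.

Take $\psi(\theta)=p_\theta\in L^1$, whose derivative is $v\mapsto\langle s_a,v\rangle p_\theta$. Discarding the singular part of an estimate does not increase its $L^1$ error. The theorem therefore gives
$$\liminf_n\sqrt n\,\mathcal R_n\ge\tfrac12\,\mathbb E|\langle s_a,Z\rangle|=\frac1{\sqrt{2\pi}}\,\mathbb E|\mathcal I_a^{-1/2}s_a|.$$
As $a\to\infty$, the right side tends to $\mathbb E\sqrt Y/\sqrt{2\pi}$, where
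$$Y=s^T\mathcal I^{-1}s=k|\eta|^2+\tfrac12\|\eta\eta^T-I\|_F^2,\qquad\eta\sim\mathcal N(0,I_d).$$

We have $\mathbb EY=D$ and $\operatorname{Var}Y=O(k^2d+d^3)=O(D^2/d)$. Apply $\sqrt t\ge1+\frac12(t-1)-\frac12(t-1)^2$ to $t=Y/D$. This gives $\mathbb E\sqrt Y\ge(1-C/d)\sqrt D$, as required. ∎
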